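# An Integer-Forcing Regularizer of Designated Isolated Minimizers: Convex Recovery of Integer-Valued Signals from Generic Overloaded Measurements

Claude

*Autonomous unpublished manuscript*

**Summary.** Shoji, Yata, Kume and Yamada sought a tractable regularizer that has an isolated local minimizer at every discrete-valued vector and keeps the least squares model convex. We construct one for $L$ equispaced symbols and almost every $M\times N$ matrix, however small $M$ is. It applies their scalar penalty to $O(N)$ integer linear forms and adds a small quadratic term. For a Gaussian matrix with normalized columns and a fixed ratio $M/N\in(0,1)$, with high probability the convex model returns every signal exactly, under every noise of norm at most $c(L\sqrt N)^{1-N/M}$.

We also prove an unconditional converse. If $C\log N\le L\le N^{O(1)}$, this noise level is optimal up to a power of $\log N$ in a class containing our model and all polynomial-size LiGME models with separable seeds under the usual convexity condition.

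The integer forms do not depend on the observation, but finding the best ones may take exponential time. Two polynomial-time designs with smaller noise tolerance are given, one for a prescribed rational matrix and one that samples a nearly Gaussian matrix together with its regularizer.

**Key words:** LiGME regularizer, designated isolated minimizer, overall convexity, integer forcing, overloaded MIMO detection

## 1. Introduction

We study the following inverse problem with fewer observations than unknowns.

**Problem 1** (Overloaded discrete-valued signal estimation). Let $1\le M<N$, $L\ge2$ and $\mathfrak A=\{0,1,\dots,L-1\}$. Given $A\in\mathbb R^{M\times N}$ and $y=Ax^\star+\varepsilon$, find $x^\star\in\mathfrak A^N$.

Any equispaced alphabet reduces to this one by an affine change of variables. Square QAM is included after real and imaginary parts are separated. A common approach is to solve
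$$
\min_{x\in\mathcal C}\ J(x):=\tfrac12\|y-Ax\|^2+\Theta(x) \tag{1}
$$
over a closed convex set $\mathcal C\supset\mathfrak A^N$, and then to round. The regularizer $\Theta:\mathbb R^N\to\mathbb R$ includes its weight. It may depend on $A$ and $L$, but not on $y$.

Convex choices of $\Theta$, such as the sum of absolute values (SOAV) [2], tolerate only limited overload. For Gaussian matrices and binary symbols, the box relaxation fails below $M/N=1/2$ even without noise [6]. A broad class of convex regularizers chosen independently of $A$ cannot outperform Bayes-optimal message passing [7], whose binary threshold is also near $1/2$ [8]. The recent polynomial-time detector at the maximum-likelihood threshold [9] concerns square systems.

Building on convexity-preserving regularization [3]–[5], Shoji et al. [1] proposed a Linearly involved Generalized Moreau Enhanced (LiGME) version of SOAV. They had three aims:

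1. Every point of $\mathfrak A^N$ is an isolated local minimizer of $\Theta$.
2. The function $J$ is convex.
3. The minimization is tractable.

They proved the first property for a tuning that is incompatible with the second when $M<N$. It was left open whether all three can hold together, and how much overload and noise such a model can tolerate.

This paper gives the following answers. The *margin* of a model is a noise norm up to which (1) returns every signal exactly.

- **Existence.** For almost every $A$, even with $M=1$, all three aims are met by a regularizer made of $O(N)$ integer linear forms, once these forms have been found (Theorem 1).
- **Necessity.** Suppose the convex part of a regularizer is a sum of low-dimensional terms. A large margin then forces the existence of a short integer vector near the row space of $A$ (Theorem 3).
- **The optimal margin.** For Gaussian matrices with a fixed ratio $M/N$, and $C\log N\le L\le N^{O(1)}$, the best margin of polynomial-size models in this class is $(L\sqrt N)^{1-N/M}$, up to logarithmic factors. The construction attains this order for every $L\ge2$ (Theorem 4).
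- **Efficient design.** For a rational matrix, a regularizer can be computed in polynomial time with an exponential loss (Theorem 2). If a Gaussian matrix of fixed ratio may be sampled together with the regularizer, the margin remains inverse polynomial (Theorem 5).

**Earlier ideas used here.** Decoding integer combinations of the symbols is the principle of integer forcing [11]. The matrix $Q$ below comes from regularized lattice decoding [12]. Running lattice reduction on each observation recovers integer vectors from one measurement under exponentially small noise [10].

Aharonov and Regev [13] introduced discrete Gaussian samples from a dual lattice as preprocessing advice. The decoders of [14], [15] use such samples for local ascent on a nonconcave function, and [15] already reaches the inverse smoothing parameter with $O(N)$ samples. We use the same samples and do not improve that lattice decoding radius. What is new is that a single globally convex model of the form (1) attains it. Exact efficient decoding is known for the special lattices whose Voronoi cell is a zonotope [16].

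The closest result in spirit to our converse is the lower bound of [17] for decoding codes with preprocessing. Our proof uses Gaussian smoothing arguments of the kind developed in [19], [20]. Theorem 5 adapts the trapdoor of [18] to real Gaussian matrices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_n$ for the standard basis vectors. For $\Sigma\succ0$, put $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$ and
$$
\gamma_\Sigma(x)=\frac{e^{-\pi x^\top\Sigma^{-1}x}}{\sqrt{\det\Sigma}},\qquad
S(\Sigma)=\sum_{k\in\mathbb Z^N\setminus\{0\}}e^{-\pi\|k\|_\Sigma^2},\qquad
\theta(s)=\sum_{k\in\mathbb Z}e^{-\pi sk^2}.
$$
The density $\gamma_\Sigma$ has covariance $\Sigma/2\pi$. The *discrete Gaussian* with parameter $\Sigma$ is the law on $\mathbb Z^N$ proportional to $\gamma_\Sigma$. Constants are not optimized.

## 2. Preliminary

### 2.1 Noise margin and isolated minimizers

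**Definition 1.** A regularizer $\Theta$ is *convexity-preserving* if $\Theta+\frac12\|A\cdot\|^2$ is convex. It has *margin* $r>0$ if, for every $z\in\mathfrak A^N$ and every $\|\varepsilon\|\le r$, the unique solution of (1) with $y=Az+\varepsilon$ is $z$.

Taking the worst $\varepsilon$ shows that margin $r$ is equivalent to
$$
\Theta(x)-\Theta(z)>r\|A(x-z)\|-\tfrac12\|A(x-z)\|^2
\qquad(z\in\mathfrak A^N,\ x\in\mathcal C\setminus\{z\}). \tag{2}
$$
The margin thus measures how sharply $\Theta$ rises around the designated points. A local minimizer is *isolated* if some neighborhood contains no other local minimizer.

**Lemma 1.** If $\Theta$ is convexity-preserving and has a positive margin, then every point of $\mathfrak A^N$ is an isolated local minimizer of $\Theta$ over $\mathcal C$.

*Proof.* See Appendix B.

### 2.2 LiGME regularizers and their size

An LiGME regularizer [5] has the form $\mu\Psi_B\circ\mathfrak L$. Here $\mu>0$, the maps $B$ and $\mathfrak L$ are linear, the *seed* $\Psi$ is finite, convex and coercive, and
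$$
\Psi_B(u)=\Psi(u)-\min_v\big[\Psi(v)+\tfrac12\|B(u-v)\|^2\big].
$$
A sufficient condition for it to be convexity-preserving is
$$
A^\top A\succeq\mu\,\mathfrak L^\top B^\top B\,\mathfrak L. \tag{3}
$$

**Definition 2.** A regularizer has *type* $(m,q)$ if $\Theta=\sum_{j=1}^m f_j-H$, where

- each $f_j:\mathbb R^N\to\mathbb R$ is convex and depends on $x$ only through at most $q$ linear forms;
- both $H$ and $\frac12\|A\cdot\|^2-H$ are convex.

All functions and forms may depend on $A$ in any way. Every such regularizer is convexity-preserving.

**Example 1.** Suppose that (3) holds and that $\Psi$ separates into $m$ blocks of size at most $q$. Then $\mu\Psi_B\circ\mathfrak L$ has type $(m,q)$, whatever $B$ and $\mathfrak L$ are. Indeed, its subtracted term $H$ is convex, and $\frac\mu2\|B\mathfrak L\cdot\|^2-H$ is a supremum of affine functions. The QAM and PSK regularizers of [1] have $q=1$ and $q=2$, respectively.

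**Remark 1** (Why new linear forms are needed). Under (3), the enhanced SOAV regularizer of [1] cannot designate all of $\mathfrak A^N$. Take $0\ne d\in\ker A$. Along $d$, that regularizer differs from SOAV by a constant. Let $z$ be a vertex of $[0,L-1]^N$ at which $d$ points inward, and let $z'$ be the opposite vertex. By convexity in each coordinate, the directional derivatives of SOAV at $z$ along $d$ and at $z'$ along $-d$ have a nonpositive sum. Since SOAV is piecewise linear, one of $z,z'$ is not an isolated local minimizer.

## 3. Integer-forcing regularizer with designated isolated minimizers

### 3.1 Proposed regularizer

Let
$$
\phi(t)=(t-\lfloor t\rfloor)(\lceil t\rceil-t),\qquad \psi(t)=\phi(t)+t^2 .
$$
The function $\psi$ interpolates $t^2$ linearly between consecutive integers, so it is convex. For $a,b,\omega>0$ and an **integer** matrix $V$ with rows $v_1,\dots,v_m\in\mathbb Z^N$, define
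$$
\Theta_V(x)=\frac{a^2}{2}\left(\frac{\|x\|^2}{b^2}+\omega\sum_{j=1}^m\phi(\langle v_j,x\rangle)\right),
\qquad Q=\frac{A^\top A}{a^2}+\frac{I}{b^2}. \tag{4}
$$

The function $\phi$ is the scalar penalty of [1] for an integer alphabet. The minimax concave penalty $(|\cdot|)_{\sqrt2}(t)$ equals $|t|-t^2$ for $|t|\le\frac12$ and $\frac14$ otherwise, so
$$
\sum_{|k|\le n}(|\cdot|)_{\sqrt2}(t-k)=\phi(t)+n/2\qquad(|t|\le n).
$$
On any bounded set, $\Theta_V$ is therefore an LiGME regularizer up to a constant, with an unenhanced quadratic block. This representation does not satisfy (3). We check convexity directly from the identity
$$
\Theta_V(x)+\tfrac12\|Ax\|^2=\frac{a^2}{2}\Big(x^\top(Q-\omega V^\top V)x+\omega\sum_{j=1}^m\psi(\langle v_j,x\rangle)\Big). \tag{5}
$$

**Lemma 2** (Design criterion). Suppose that $\kappa>0$, $b\ge L\sqrt N/\kappa$, and
$$
\omega\|Vd\|^2\le\tfrac12\|d\|_Q^2,\qquad \omega\|Vd\|_1\ge6\kappa\|d\|_Q\qquad(d\in\mathbb R^N). \tag{6}
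$$
Then $\Theta_V$ has type $(m+N,1)$, and it has margin $\kappa a$ for every choice of $\mathcal C$. More precisely, if $\|\varepsilon\|\le\kappa a$, then
$$
J(x)-J(x^\star)\ge\kappa a^2\|x-x^\star\|_Q\qquad(x\in\mathbb R^N). \tag{7}
$$

**Lemma 3** (Existence of the integer forms). There are absolute constants $C_0\in\mathbb N$ and $\kappa_0\in(0,1)$ with the following property. If $S(Q)\le1/3$, then (6) holds with $\kappa=\kappa_0$ for some $\omega>0$ and some $V\in\mathbb Z^{C_0N\times N}$.

For $\rho\ge1$, define the minimum distance
$$
\beta_\rho(A)=\min\{\|Ak\|:k\in\mathbb Z^N,\ 0<\|k\|\le\rho\}.
$$
It is positive for almost every $A$.

**Theorem 1** (Designation with linearly many forms). Let $\rho=LN/\kappa_0$ and assume $\beta_\rho(A)>0$. There is a convexity-preserving regularizer (4) with $C_0N$ integer forms and margin
$$
r=\kappa_0\,\beta_\rho(A)/\sqrt N .
$$
Every point of $\mathfrak A^N$ is an isolated local minimizer of this regularizer on $\mathbb R^N$.

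*Proofs.* See Appendix B.

### 3.2 Solving and designing the model

Assume (6). Choose an invertible $\tilde A$ with $\tilde A^\top\tilde A=a^2(Q-\omega V^\top V)$, and let $\tilde A^\top\tilde y=A^\top y$. By (5), up to a constant,
$$
J(x)=\tfrac12\|\tilde y-\tilde Ax\|^2+\frac{a^2\omega}{2}\sum_j\psi((Vx)_j).
$$
This is a constrained LiGME model with $\mathfrak L=V$ and $B=O$. The proximity operator of $s\psi$ at $t$ is the projection of $t-s(2k+1)$ onto $[k,k+1]$, where $k=\lfloor t/(1+2s)\rfloor$.

The algorithm of [1, Prop. 1] therefore converges to the minimizer. If $m=O(N)$ and $\mathcal C$ is a box, each iteration costs $O(N^2)$ operations, regardless of $L$.

When $\|\varepsilon\|\le\kappa a$, inequality (7) shows that any point with objective error below $\kappa a^2/(2b)$ rounds to $x^\star$. For rational data, the ellipsoid method thus recovers $x^\star$ in polynomial time once $V$ is given.

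Lemma 3 does not give a polynomial-time way to find $V$. Lattice reduction does, with a weaker guarantee.

**Theorem 2** (Polynomial-time design). Let $A$ be rational, $b=54LN$ and $\rho=4^Nb$. Given a rational $a$ with $0<a\le4^{-N}\beta_\rho(A)$, one can compute in deterministic polynomial time a convexity-preserving regularizer (4) with $M+N$ integer forms and margin $a/54$.

*Proof.* See Appendix C.

### 3.3 Necessity of integer vectors near the row space

The construction uses integer vectors that lie close to the row space $\operatorname{ran}A^\top$. Definition 2 assumes no integrality, periodicity or bound on coefficients. The next theorem shows that such vectors must nevertheless exist whenever the margin is large.

**Theorem 3** (Converse). There is an absolute constant $C_1$ such that the following holds. Let $\Theta$ have type $(m,q)$ and margin $r$ on some $\mathcal C$. Let $\Delta\ge1$ and $\ell\ge\log(2mNL\Delta)$. If
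$$
\operatorname{dist}(k,\operatorname{ran}A^\top)>\frac{C_1\sqrt q\,\ell}{L}
\quad\text{for all }k\in\mathbb Z^N\text{ with }0<\|k\|\le\Delta, \tag{8}
$$
then
$$
r\le C_1\sqrt{q\ell}\,\frac{\|A\|_F}{\Delta}.
$$

*Proof.* See Appendix D.

The proof draws a random designated point, contracts it mainly along $\ker A$, and adds Gaussian noise. Under (8), this move increases the mean of any low-dimensional convex term only negligibly. A large margin would force a substantial increase.

## 4. An application to overloaded Gaussian MIMO systems

In this section, a *Gaussian matrix* has independent real $\mathcal N(0,1/M)$ entries. Put
$$
r_*=(L\sqrt N)^{1-N/M}.
$$

**Theorem 4** (Optimal margin). Fix $\delta\in(0,1/2)$, and let $N\to\infty$ with $\delta N\le M\le(1-\delta)N$. The integers $L\ge2$ and $m,q\ge1$ may depend on $N$. There are $c,C>0$, depending only on $\delta$, such that a Gaussian matrix has the following properties with probability tending to one.

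(a) Some convexity-preserving regularizer (4) with $C_0N$ integer forms, of type $((C_0+1)N,1)$, has margin $c\,r_*$.

(b) If $L\ge C\sqrt q\log(mNL)$, every regularizer of type $(m,q)$ with margin $r$ satisfies
$$
r\le C\big(\sqrt q\,\log(mNL)\big)^{N/M}\,r_* .
$$

*Proof.* See Appendix E.

Thus, for bounded $q$ and polynomially bounded $m$ and $L$ in the range of (b), no choice of seeds, linear operator or enhancement matrix satisfying (3) improves on (4) by more than a power of $\log N$. This statement concerns exactness of the minimizer of (1). It does not bound the noise tolerance after rounding.

**Remark 2** (Comparison with unrestricted detection). If any detector corrects all noise of norm at most $r$, the $L^N$ balls of radius $r$ around $A\mathfrak A^N$ are disjoint. Comparing volumes gives $r\le\|A\|_{\rm op}\sqrt N\,L^{1-N/M}$.

Write $\nu=r/(L\sqrt N)$ for the relative noise level. In the setting of Theorem 4, every detector needs $L=O(\nu^{-M/N})$, while (a) supports every $2\le L\le(c/\nu)^{M/N}/\sqrt N$. When this range is nonempty, the convex model loses at most $\frac12\log_2N+O(1)$ bits per symbol.

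In spreading-code or sensor design, the user draws the matrix. The regularizer can then be produced along with it.

**Theorem 5** (Joint sampling). Let $2\le M<N$. A randomized algorithm outputs a matrix $A$ and a regularizer (4) with $M+N$ integer forms such that:

(a) the law of $A$ is within total variation distance $2^{-N}$ of the Gaussian law;

(b) the regularizer is always convexity-preserving and has margin $(LN)^{-C_2(N/M)^2}$, where $C_2$ is an absolute constant.

The algorithm uses $\operatorname{poly}(N,\log L)$ real arithmetic operations, roundings, and draws from one-dimensional uniform and discrete Gaussian laws.

*Proof.* See Appendix F.

## 5. Conclusion

For equispaced alphabets and generic matrices, designated isolated minimizers and overall convexity are compatible at every overload, with linearly many terms. For Gaussian matrices and alphabets of logarithmic to polynomial size, the construction has the best margin, up to logarithmic factors, among polynomial-size regularizers with low-dimensional convex terms.

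The results are theoretical, and the margin decreases with $N$. Two questions remain open. One is the optimal margin for a fixed alphabet, where Theorem 4(b) does not apply. The other is whether an inverse polynomial margin can be designed efficiently for a Gaussian matrix that is given rather than sampled.

## References

[1] S. Shoji, W. Yata, K. Kume, and I. Yamada, "An LiGME regularizer of designated isolated minimizers – An application to discrete-valued signal estimation," arXiv:2503.10126, 2025.

[2] M. Nagahara, "Discrete signal reconstruction by sum of absolute values," IEEE Signal Process. Lett., vol. 22, 2015.

[3] M. Nikolova, "Estimation of binary images by minimizing convex criteria," Proc. ICIP, 1998.

[4] I. Selesnick, "Sparse regularization via convex analysis," IEEE Trans. Signal Process., vol. 65, 2017.

[5] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," Inverse Problems, vol. 36, 2020.

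[6] D. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," Discrete Comput. Geom., vol. 43, 2010.

[7] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," arXiv:1903.10603, 2019.

[8] C. Jeon, R. Ghods, A. Maleki, and C. Studer, "Optimal data detection in large MIMO," arXiv:1811.01917, 2018.

[9] D. Papailiopoulos, "Polynomial-time MIMO detection at the maximum-likelihood threshold," arXiv:2609.19405, 2026.

[10] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," Proc. NeurIPS, 2018.

[11] J. Zhan, B. Nazer, U. Erez, and M. Gastpar, "Integer-forcing linear receivers," IEEE Trans. Inf. Theory, vol. 60, 2014.

[12] J. Jaldén and P. Elia, "DMT optimality of LR-aided linear decoders for a general class of channels, lattice designs, and system models," IEEE Trans. Inf. Theory, vol. 56, 2010.

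[13] D. Aharonov and O. Regev, "Lattice problems in NP ∩ coNP," J. ACM, vol. 52, 2005.

[14] Y.-K. Liu, V. Lyubashevsky, and D. Micciancio, "On bounded distance decoding for general lattices," Proc. RANDOM, 2006.

[15] D. Dadush, O. Regev, and N. Stephens-Davidowitz, "On the closest vector problem with a distance guarantee," arXiv:1409.8063, 2014.

[16] S. T. McCormick, B. Peis, R. Scheidweiler, and F. Vallentin, "A polynomial time algorithm for solving the closest vector problem in zonotopal lattices," arXiv:2004.07574, 2020.

[17] A. Bogdanov, R. Chatterjee, Y. Li, and P. N. Vasudevan, "Decoding balanced linear codes with preprocessing," arXiv:2510.14347, 2025.

[18] D. Micciancio and C. Peikert, "Trapdoors for lattices: Simpler, tighter, faster, smaller," Proc. EUROCRYPT, 2012.

[19] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," J. ACM, vol. 56, 2009.

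[20] C. Peikert, "An efficient and parallel Gaussian sampler for lattices," Proc. CRYPTO, 2010.

[21] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," Math. Ann., vol. 296, 1993.

[22] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," Math. Ann., vol. 261, 1982.

[23] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," Random Struct. Algorithms, vol. 22, 2003.

## Appendix A: Known facts

**Fact 1** (Gaussian sums). For $\Sigma\succ0$ and $c\in\mathbb R^N$, Poisson summation gives
$$
\sum_{k\in\mathbb Z^N}\gamma_\Sigma(k-c)=\sum_{k\in\mathbb Z^N}e^{-\pi\|k\|_\Sigma^2}\cos(2\pi\langle k,c\rangle).
$$

(a) This sum lies in $[1-S(\Sigma),1+S(\Sigma)]$ and equals $1+S(\Sigma)$ at $c=0$.

(b) Differentiating in $c$ and using $t\le e^{\pi t^2/2}$ gives
$$
\Big\|\sum_k(k-c)\gamma_\Sigma(k-c)\Big\|\le\|\Sigma\|_{\rm op}^{1/2}S(\Sigma/2).
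$$

(c) If $v$ is discrete Gaussian with parameter $\Sigma$, completing the square and applying (a) gives
$$
\frac{1-S(\Sigma)}{1+S(\Sigma)}\,e^{\pi\|d\|_\Sigma^2}\le\mathbb E e^{2\pi\langle v,d\rangle}\le e^{\pi\|d\|_\Sigma^2}.
$$
In particular, $\mathbb P(|\langle v,d\rangle|\ge t)\le2e^{-\pi t^2/\|d\|_\Sigma^2}$ and $\mathbb E\langle v,d\rangle^2\le\|d\|_\Sigma^2/2\pi$.

(d) If $\|k\|_\Sigma\ge\sqrt N$ for every nonzero $k\in\mathbb Z^N$, then $S(\Sigma)\le1/3$ ([21]; see [15, Lemma 2.13]).

We also use $\theta(t^2)\le1+1/t$ for $t>0$, and $\theta(s)\le1+3e^{-\pi s}$ for $s\ge1$.

**Fact 2** (Transference [21] and LLL reduction [22]). Let $Q\succ0$ be rational, and suppose $\|k\|_Q\ge\Gamma$ for all nonzero $k\in\mathbb Z^N$. Then there are $N$ linearly independent integer vectors of $Q^{-1}$-norm at most $N/\Gamma$. A basis of $\mathbb Z^N$ with $Q^{-1}$-norms at most $2^{(N-1)/2}N/\Gamma$ can be found in polynomial time.

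**Fact 3** (Lower tails). For $t>0$, the Chernoff bound gives $\mathbb P(\chi_M^2\le Mt^2)\le(\sqrt e\,t)^M$. If $P$ is the orthogonal projector onto a uniformly random $n$-dimensional subspace of $\mathbb R^N$ and $k\ne0$, then [23, Lemma 2.2] gives
$$
\mathbb P(\|Pk\|\le\eta)\le\big(\sqrt{eN/n}\;\eta/\|k\|\big)^n .
$$

## Appendix B: Proofs of Lemmas 1–3 and Theorem 1

**Proof of Lemma 1.** By (2), each $z\in\mathfrak A^N$ is a local minimizer. Let $x\ne z$ be another local minimizer. Then $x$ is a local, and hence global, minimizer over $\mathcal C$ of the convex function $\Theta+\frac12\|A(\cdot-x)\|^2$. Therefore
$$
\Theta(x)-\Theta(z)\le\tfrac12\|A(x-z)\|^2 .
$$
With (2), this gives $\|A(x-z)\|^2>r\|A(x-z)\|$. Hence $\|A(x-z)\|>r$, so $z$ is isolated. ∎

**Proof of Lemma 2.** By (6), $Q-\omega V^\top V\succ0$, so its quadratic form is a sum of $N$ squares of linear forms. Identity (5) gives type $(m+N,1)$ with $H=\frac12\|A\cdot\|^2$. In particular, $J$ is convex.

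At an integer, the directional derivative of $\phi$ in direction $s$ is $|s|$. Since $Vx^\star$ is an integer vector,
$$
J'(x^\star;d)=-\langle\varepsilon,Ad\rangle+\frac{a^2}{b^2}\langle x^\star,d\rangle+\frac{a^2\omega}{2}\|Vd\|_1 .
$$
We have $\|Ad\|\le a\|d\|_Q$, $\|d\|\le b\|d\|_Q$ and $\|x^\star\|\le\kappa b$. Each of the first two terms is therefore at least $-\kappa a^2\|d\|_Q$. The third is at least $3\kappa a^2\|d\|_Q$. Convexity now gives (7). ∎

**Proof of Lemma 3.** Draw $m\ge N$ rows independently from the discrete Gaussian with parameter $Q$. Fix $d$ with $\|d\|_Q=1$ and put $Y=\langle v_1,d\rangle$.

*Upper bound.* The tail bound in Fact 1(c) gives $\mathbb Ee^{Y^2}\le1+2/(\pi-1)<2$. Hence $\mathbb P(\|Vd\|^2\ge4m)\le(2e^{-4})^m$. Take a union bound over a $\frac12$-net of the $Q$-unit sphere, of size at most $5^N$. With probability at least $1-10e^{-4}>3/4$,
$$
\|Vd\|\le4\sqrt m\,\|d\|_Q\quad\text{for all }d. \tag{9}
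$$

*Lower bound.* Since $S(Q)\le1/3$, Fact 1(c) gives $\mathbb Ee^{2\pi Y}\ge e^\pi/2$ and $\mathbb Ee^{4\pi Y}\le e^{4\pi}$. The Paley–Zygmund inequality yields
$$
\mathbb P(Y\ge\tfrac14)\ge\mathbb P(e^{2\pi Y}\ge e^\pi/4)\ge p_0:=e^{-2\pi}/16 .
$$
By Hoeffding's inequality, $\|Vd\|_1\ge p_0m/8$ except with probability $e^{-p_0^2m/2}$.

Take $m=C_0N$ with $C_0$ large. With probability above $3/4$, this bound holds throughout a $(p_0/64)$-net of size at most $(1+128/p_0)^N$. Since (9) implies $\|Vd\|_1\le4m\|d\|_Q$, the two events together give $\|Vd\|_1\ge p_0m\|d\|_Q/16$ for all $d$. Thus (6) holds with $\omega=1/(32m)$ and $6\kappa_0=p_0/512$. ∎

**Proof of Theorem 1.** Put $a=\beta_\rho(A)/\sqrt N$ and $b=\rho/\sqrt N=L\sqrt N/\kappa_0$. A nonzero integer vector $k$ satisfies $\|k\|>\rho$ or $\|Ak\|\ge\beta_\rho(A)$. In either case $\|k\|_Q\ge\sqrt N$. Fact 1(d) gives $S(Q)\le1/3$. Now apply Lemmas 3, 2 and 1. ∎

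## Appendix C: Proof of Theorem 2

**Claim 1.** Given linearly independent $k_1,\dots,k_N\in\mathbb Z^N$ with $\|k_n\|_{Q^{-1}}\le\frac12N^{-3/2}$, one can compute $V\in\mathbb Z^{(M+N)\times N}$ satisfying (6) with $\omega=2/9$ and $\kappa=1/54$.

*Proof.* Let $F$ be the matrix obtained by stacking $A/a$ and $I/b$, so that $\|Fd\|=\|d\|_Q$. Expand each row of $F$ in the basis $k_1,\dots,k_N$ and round the coefficients to the nearest integers. This defines $V$.

Each row of $V-F$ has $Q^{-1}$-norm at most $1/(4\sqrt N)$, and there are fewer than $2N$ rows. Hence $\|(V-F)d\|\le\frac12\|d\|_Q$. It follows that $\|Vd\|\le\frac32\|d\|_Q$ and $\|Vd\|_1\ge\|Vd\|\ge\frac12\|d\|_Q$. ∎

Under the assumptions of Theorem 2, every nonzero integer vector has $\|k\|_Q\ge4^N$, by the same two cases as in the proof of Theorem 1. Fact 2 produces a basis with $Q^{-1}$-norms at most $2^{(N-1)/2}N4^{-N}$. This is at most $\frac12N^{-3/2}$ because $2N^5\le8^N$ for every positive integer $N$. Claim 1 and Lemma 2 complete the proof. ∎

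## Appendix D: Proof of Theorem 3

Let $K$ be a large absolute constant, take $C_1\ge2K$, and set
$$
\lambda=Kq\ell,\qquad \sigma=\frac{L}{\sqrt{K\ell}},\qquad \eta=\frac{2\sqrt\lambda}{\sigma}=\frac{2K\sqrt q\,\ell}{L},\qquad \alpha=\frac{2\lambda}{\sigma^2}.
$$
Condition (8) with $k=e_1$ implies $\eta<1$. Hence $\sigma^2>4\lambda$ and $L\ge6$.

Let $P$ be the orthogonal projector onto $\ker A$, and put
$$
D=\eta^{-2}P+\Delta^{-2}I,\qquad T=I-\alpha D .
$$
By (8), $\|k\|_D\ge1$ for all nonzero $k\in\mathbb Z^N$. Also $AD=\Delta^{-2}A$ and $\alpha D\preceq2\alpha\eta^{-2}I=I$. Therefore $0\preceq T\preceq I$, and
$$
\sigma^2T^2+\lambda D\preceq\sigma^2T+\lambda D=\sigma^2I-\lambda D. \tag{10}
$$
Let $z$ be discrete Gaussian with parameter $\sigma^2I$. Let $\zeta\sim\gamma_{\lambda D}$ be independent of $z$, and put $z'=Tz+\zeta$.

The first claim bounds the error made when lattice sums are replaced by integrals.

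**Claim 2.** For a subspace $\mathcal U$ of dimension at most $q$, define
$$
G_{\mathcal U}(k)=\min_{u\in\mathcal U}\big(\sigma^2\|k-u\|^2+\lambda\|u\|_D^2\big).
$$
Then
$$
\sum_{k\in\mathbb Z^N\setminus\{0\}}e^{-\pi G_{\mathcal U}(k)/2}\le\tau:=2e^{-(\pi K/8-1)q\ell}.
$$

*Proof.* Since $\sigma^2I\succeq\lambda D$, we have $G_{\mathcal U}(k)\ge\lambda\|k\|_D^2/2\ge\lambda/2$ for $k\ne0$.

Let $q'=\dim\mathcal U$. Since $\lambda D\succeq\Delta^{-2}I$, Gaussian integration over $\mathcal U$ gives
$$
e^{-\pi G_{\mathcal U}(k)/4}\le\Big(\frac{\sigma^2+\Delta^{-2}}{4}\Big)^{q'/2}\int_{\mathcal U}e^{-\frac\pi4(\sigma^2\|k-u\|^2+\Delta^{-2}\|u\|^2)}\,du .
$$
By Fact 1(a), $\sum_ke^{-\pi\sigma^2\|k-u\|^2/4}\le\theta(\sigma^2/4)^N$. This is at most $2$, since $\sigma^2/4>K\ell$. Hence
$$
\sum_ke^{-\pi G_{\mathcal U}(k)/4}\le2(1+\sigma^2\Delta^2)^{q/2}\le2e^{q\ell}.
$$
Multiplying by $e^{-\pi\lambda/8}$ proves the claim. ∎

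**Claim 3.** Let $g$ be convex and $1$-Lipschitz, with $g\ge0=g(0)$. If $g$ depends on at most $q$ linear forms, then
$$
\mathbb Eg(z')\le\mathbb Eg(z)+3\tau\sigma\sqrt N .
$$

*Proof.* Write $g(x)=\tilde g(W^\top x)$, where $W$ has between $1$ and $q$ orthonormal columns, and put $\Pi=WW^\top$. Let $Z=\sum_k\gamma_{\sigma^2I}(k)\ge1$ and $X\sim\gamma_{\sigma^2I-\lambda D}$. We compare both expectations with $\mathbb Eg(X)$.

*Lower bound for $z$.* Put $\Sigma=\sigma^2(I-\Pi)+\lambda\Pi D\Pi$, so that $0\prec\Sigma\preceq\sigma^2I$. The choice $u=\Pi k$ shows that $\|k\|_\Sigma^2\ge G_{\operatorname{ran}W}(k)$. Hence $S(\Sigma)\le S(\Sigma/2)\le\tau$.

The subgradient inequality at $c$, together with Fact 1(a) and (b), gives
$$
\sum_k\gamma_\Sigma(k-c)g(k)\ge(1-\tau)g(c)-\sigma\tau .
$$
Average this over $c=\Pi X$. Since $\Sigma+\Pi(\sigma^2I-\lambda D)\Pi=\sigma^2I$ and $g(\Pi X)=g(X)$, we obtain
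$$
Z\,\mathbb Eg(z)\ge(1-\tau)\mathbb Eg(X)-\sigma\tau. \tag{11}
$$

*Upper bound for $z'$.* With $\Gamma=\lambda W^\top DW$,
$$
Z\,\mathbb Eg(z')=\int\tilde g(t)\sum_k\gamma_{\sigma^2I}(k)\,\gamma_\Gamma(t-W^\top Tk)\,dt .
$$
For fixed $t$, the summand is a positive multiple of a translate of $\gamma_{\Sigma'}(k)$, where
$$
(\Sigma')^{-1}=\sigma^{-2}I+TW\Gamma^{-1}W^\top T .
$$
Taking convex conjugates of these quadratic forms gives
$$
\|k\|_{\Sigma'}^2=\min_s\big(\sigma^2\|k-TWs\|^2+\lambda\|Ws\|_D^2\big)\ge G_{\operatorname{ran}(TW)}(k).
$$
The inequality holds because $T$ commutes with $D$ and $0\preceq T\preceq I$.

Thus $S(\Sigma')\le\tau$. By Fact 1(a), the sum over $k$ is at most $1+\tau$ times the corresponding integral over $\mathbb R^N$. For $X'\sim\gamma_{\sigma^2T^2+\lambda D}$, this yields
$$
Z\,\mathbb Eg(z')\le(1+\tau)\mathbb Eg(X')\le(1+\tau)\mathbb Eg(X). \tag{12}
$$
The last step uses (10) and Jensen's inequality. Subtract (11) from (12), and use $\mathbb Eg(X)\le\sigma\sqrt N$ and $Z\ge1$. ∎

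We now apply Claim 3 to $\Theta=f-H$, where $f=\sum_jf_j$.

**Step 1: Normalization.** A positive margin forces $2r\le\|Ae_1\|$. Replacing $(A,\Theta,r)$ by $(A/s,\Theta/s^2,r/s)$, we may assume $\|A\|_F=1$, and hence $r\le1$.

Let $R=\lfloor(L-1)/2\rfloor\ge L/3$ and move the origin to $(R,\dots,R)$. Then $\mathcal B=[-R,R]^N\subset\mathcal C$, and (2) holds at every integer point of $\mathcal B$. Subtract from each $f_j$ a supporting affine function at $0$, and absorb it into $H$. Thus $f_j\ge0=f_j(0)$, and the type is unchanged.

Both $H$ and $\frac12\|A\cdot\|^2-H$ are convex, so $H$ is differentiable and
$$
|\langle\nabla H(x)-\nabla H(0),d\rangle|\le\|Ax\|\,\|Ad\|. \tag{13}
$$
For smooth $H$, this follows from $0\preceq\nabla^2H\preceq A^\top A$ and the Cauchy–Schwarz inequality. The general case follows by mollification.

Taking directional derivatives in (2) and using the convexity of $f$ gives
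$$
f(x)-f(k)\ge\langle\nabla H(k),x-k\rangle+r\|A(x-k)\|\qquad(k\in\mathcal B\cap\mathbb Z^N,\ x\in\mathcal B). \tag{14}
$$

**Step 2: Bounding the slopes.** Apply (14) with $x=0$ at $k$ and at $-k$, and add. By (13),
$$
f(k)+f(-k)\le2\|Ak\|^2\le2NR^2 .
$$
By convexity, $0\le f_j\le f\le2NR^2$ on all of $\mathcal B$. Every subgradient of $f_j$ on $\frac12\mathcal B$ therefore has norm at most $4NR\le\Lambda:=2NL$. Inequality (14) at $k=0$ also gives $\|\nabla H(0)\|\le\Lambda$.

Define
$$
g_j(x)=\inf_u\big[f_j(u)+\Lambda\|x-u\|\big],\qquad g=\sum_jg_j .
$$
Then $g_j=f_j$ on $\frac12\mathcal B$, and $g_j/\Lambda$ satisfies the assumptions of Claim 3. Hence
$$
\mathbb E[g(z')-g(z)]\le3m\Lambda\tau\sigma\sqrt N\le\tfrac12\Delta^{-2} \tag{15}
$$
for large $K$, because $e^\ell\ge2mNL\Delta$.

**Step 3: Averaging.** Put $\xi=z'-z=-\alpha Dz+\zeta$ and
$$
Y=g(z')-g(z)-\langle\nabla H(z),\xi\rangle-r\|A\xi\| .
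$$
By (14), $Y\ge0$ on the event $\mathcal E=\{z,z'\in\frac12\mathcal B\}$.

By Fact 1(c) and (10), each coordinate of $z$ and $z'$ exceeds $t$ in absolute value with probability at most $2e^{-\pi t^2/\sigma^2}$. Therefore $\mathbb P(\mathcal E^c)\le4Ne^{-\pi K\ell/36}$. Moreover,
$$
|Y|\le\big((m+1)\Lambda+\|z\|+1\big)\big(\|z\|+\|z'\|\big),
$$
so $(\mathbb EY^2)^{1/2}=O((mNL)^2)$ with an absolute constant. For large $K$, the Cauchy–Schwarz inequality gives $\mathbb EY\ge-\frac12\Delta^{-2}$.

The vectors $z$ and $\zeta$ are independent and centered. By (13) and Fact 1(c),
$$
-\mathbb E\langle\nabla H(z),\xi\rangle=\alpha\,\mathbb E\langle\nabla H(z)-\nabla H(0),Dz\rangle\le\frac{\alpha}{\Delta^2}\mathbb E\|Az\|^2\le\frac{\lambda}{\pi\Delta^2}.
$$
Combining these bounds with (15) yields
$$
r\,\mathbb E\|A\xi\|\le(1+\lambda/\pi)\Delta^{-2}. \tag{16}
$$

Finally, Jensen's inequality gives $\mathbb E\|A\xi\|\ge\mathbb E\|A\zeta\|$. The centered Gaussian vector $A\zeta$ satisfies
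$$
\mathbb E\|A\zeta\|^2=\frac{\lambda}{2\pi\Delta^2},\qquad \mathbb E\|A\zeta\|^4\le3\big(\mathbb E\|A\zeta\|^2\big)^2 .
$$
Hölder's inequality then gives $\mathbb E\|A\zeta\|\ge\sqrt{\lambda/6\pi}/\Delta$. With (16), we obtain $r=O(\sqrt\lambda/\Delta)$. This is the assertion for a suitable $C_1$. ∎

## Appendix E: Proof of Theorem 4

**(a)** Put $b=L\sqrt N/\kappa_0$ and $a=c_1b^{1-N/M}$, where $c_1\in(0,1)$ will depend only on $\delta$. By Lemmas 2 and 3 and Markov's inequality, it suffices to prove $\mathbb ES(Q)\to0$.

For each $k$, the variable $\|Ak\|^2/a^2$ has the law of $\|k\|^2X$, where $X=\chi_M^2/(Ma^2)$. Hence
$$
\mathbb ES(Q)=\mathbb E\big[\theta(b^{-2}+X)^N-1\big].
$$
Fact 3 gives $\mathbb P(X\le t^2)\le(\sqrt e\,at)^M$. We split the expectation into three ranges.

*Range $X\le1$.* Put $t_i=2^i/b$ for $i\ge0$. If $i$ is the least index with $X\le t_i^2$, then $\theta(b^{-2}+X)\le4/t_i$. The contribution is at most
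$$
\sum_{i\ge0}(4/t_i)^N(\sqrt e\,at_i)^M\le2\cdot4^N(\sqrt e\,a)^Mb^{N-M}=2\cdot4^N(\sqrt e\,c_1)^M .
$$
This tends to zero when $c_1$ is small.

*Range $1<X\le\log N$.* The contribution is at most $2^N(a\sqrt{e\log N})^M$. This tends to zero because $a\le N^{-\delta/2}$.

*Range $X>\log N$.* The contribution is at most $(1+3N^{-\pi})^N-1$, which tends to zero.

The resulting margin is $\kappa_0a=c_1\kappa_0^{N/M}r_*\ge c_1\kappa_0^{1/\delta}r_*$.

**(b)** Put $n=N-M$ and
$$
\ell=C_3\log(mNL),\qquad \eta=\frac{C_1\sqrt q\,\ell}{L},\qquad \Delta=c_2\sqrt N\,\Big(\frac{\sqrt N}{\eta}\Big)^{n/M},
$$
where $c_2\in(0,1)$. We have $\Delta\le\sqrt N(L\sqrt N)^{1/\delta}$, so $\ell\ge\log(2mNL\Delta)$ for a suitable $C_3=C_3(\delta)$. Taking $C$ large in the assumption on $L$ makes $\eta$ smaller than any prescribed constant. Also $\Delta\ge1$ for large $N$.

We verify (8) by a union bound. The kernel of $A$ is a uniformly random subspace of dimension $n$. For $t\ge1$, a volume comparison shows that at most $(7t)^N$ integer vectors have norm at most $t\sqrt N$.

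Put $C_4=\sqrt{e/\delta}$. By Fact 3, the vectors with $0<\|k\|\le\sqrt N$ contribute at most $7^N(C_4\eta)^n$. This tends to zero for small $\eta$.

The remaining vectors lie in shells $t\sqrt N/2<\|k\|\le t\sqrt N$, where $t=2^i$ and $2\le t\le2\Delta/\sqrt N$. They contribute at most
$$
\sum_t(7t)^N\Big(\frac{2C_4\eta}{t\sqrt N}\Big)^n\le2\cdot7^N(2C_4)^n(2c_2)^M .
$$
This tends to zero for small $c_2=c_2(\delta)$.

Thus (8) and $\|A\|_F\le2\sqrt N$ hold with probability tending to one. On this event, Theorem 3 applies to every regularizer of type $(m,q)$ and gives
$$
r\le\frac{2C_1}{c_2}\sqrt{q\ell}\,\Big(\frac{C_1\sqrt q\,\ell}{L\sqrt N}\Big)^{N/M-1}\le C\big(\sqrt q\log(mNL)\big)^{N/M}r_* .\qquad∎
$$

## Appendix F: Proof of Theorem 5

Put
$$
h=\lfloor M/2\rfloor,\qquad t=\lceil N/h\rceil\le4N/M,\qquad p=648LN^3,\qquad U=(16p^t)^t .
$$
Partition the $N$ coordinates into $h$ blocks of size at most $t$, and number the positions in each block from $0$. Let $g_j\in\mathbb R^N$ have entry $p^{-i}/2$ at position $i$ of block $j$, and zero outside that block.

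**Sampling.** Draw rows $X_{h+1},\dots,X_M$ independently and uniformly from $(\mathbb R/\mathbb Z)^N$. For $j\le h$, set
$$
X_j=\sum_{i>h}c_{ji}X_i+g_j+\xi_j\pmod 1 .
$$
Here the $c_{ji}$ are uniform on $\{0,\dots,U-1\}$ and the $\xi_j$ are uniform on $[0,p^{-t}]^N$, all independently.

Then draw each $A_{jn}$ independently from $\mathcal N(0,1/M)$ conditioned on $NA_{jn}\equiv X_{jn}\pmod1$. This is a discrete Gaussian law on a translate of $\mathbb Z/N$.

**Law of $A$.** Fix $j\le h$, and let $\varphi$ be the density of $X_j$ given $X_{h+1},\dots,X_M$. It is an average of $U^{M-h}$ translates of the density of $\xi_j$. For two distinct coefficient vectors, the difference of the translations is uniform on the torus. Expanding the square therefore gives
$$
\mathbb E\int(\varphi-1)^2\le U^{-(M-h)}p^{tN}\le16^{-N}.
$$
The rows $X_1,\dots,X_h$ are conditionally independent, so $X$ is within total variation distance $h4^{-N}/2$ of uniform.

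For a Gaussian matrix $A'$, Fact 1(a) shows that $NA'\bmod1$ is within distance $3MNe^{-2\pi^2N}$ of uniform. The matrices $A$ and $A'$ have the same conditional law given their residues. The two distances add up to at most $2^{-N}$, which proves (a).

**The regularizer.** For $j\le h$, put $w_j=N(e_j-\sum_{i>h}c_{ji}e_i)\in\mathbb R^M$. Then
$$
A^\top w_j\equiv g_j+\xi_j\pmod 1 .
$$
Let $n$ be the coordinate at position $i$ of block $j$, and put $u_n=2p^iw_j$. Since $p$ is even, $p^ig_j$ has integer entries before position $i$, the entry $1/2$ at position $i$, and entries at most $1/(2p)$ after it. Also $\|p^i\xi_j\|_\infty\le1/p$.

Consequently, the integer vector $k_n$ nearest to $A^\top u_n$ satisfies
$$
k_n\equiv e_n\pmod2,\qquad \|k_n-A^\top u_n\|\le3\sqrt N/p .
$$
The matrix with columns $k_1,\dots,k_N$ has odd determinant, so these vectors are linearly independent.

Take $b=54LN$ and $a=(4N^3p^tU)^{-1}$. Since $\|u_n\|\le p^tUN^{3/2}$,
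$$
\|k_n\|_{Q^{-1}}\le a\|u_n\|+b\|k_n-A^\top u_n\|\le\tfrac12N^{-3/2}.
$$
Claim 1 and Lemma 2 give a convexity-preserving regularizer with margin $a/54\ge(LN)^{-C_2(N/M)^2}$. The integers $p^t$ and $U$ have bit length polynomial in $N$ and $\log L$, and each step uses polynomially many of the stated operations. ∎
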